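# Realizing trajectories and invariant spheres of autonomous systems by Poisson systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Zhang, Kevrekidis and Karniadakis showed that an unknotted periodic solution of an autonomous system solves a Poisson system of rank 2. They conjectured that every vector field tangent to a trivial $(2d-1)$-knot in $\mathbb R^n$ is the restriction of a Poisson system of rank $2d$. We prove a realization theorem that needs neither periodicity nor unknottedness. For $n\ge4$ it characterizes the trajectories, with compact closure free of equilibria, that solve a Poisson system of rank 2. We also settle the conjecture. As stated, it holds only for $d=1$. For nowhere vanishing fields it holds exactly when $n\ge4d-2$ if $d\in\{1,2,4\}$, and exactly when $n\ge4d$ otherwise, whether or not the knot is trivial. If global canonical coordinates are required, as in a Poisson neural network, the least sufficient latent dimension for $d\ge 2$ is $4d$.

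**Index Terms.** Poisson neural networks, autonomous systems, symplectic foliations, h-principle, parallelizable spheres.

## I. Introduction

Neural networks with built-in geometric structure are now a common tool for learning dynamics. Hamiltonian neural networks [1] and SympNets [2] are designed for canonical systems, while other models treat Lie–Poisson [3] and Nambu–Poisson dynamics [4]. The Poisson neural networks (PNNs) of Jin, Zhang, Kevrekidis and Karniadakis [5] are aimed at Poisson systems

$$\dot y=B(y)\nabla H(y).$$

To justify their use on data from an arbitrary system $\dot y=f(y)$, it is shown in [5, Theorem 4] that an unknotted periodic solution in a contractible domain also solves a Poisson system of rank 2. An extension to invariant spheres of dimension $2d-1$, with rank $2d$, is left open in [5, Conjecture 1].

Several related results are known. By theorems of Watanabe and Miyoshi, revisited and extended by Hector and Peralta-Salas [6], every link in $\mathbb R^3$ lies in a fibre of a submersion $(C,H):\mathbb R^3\to\mathbb R^2$. It therefore consists of orbits of the Poisson system $\dot y=\nabla C\times\nabla H$. Up to the direction and speed of motion, this already covers knotted periodic orbits. The spheres $S^3$ and $S^7$ are exceptional in [6] too, where the question is which submanifolds are leaves of foliations. Hojman [7] builds a Poisson structure of rank at most 2 from a symmetry and a first integral, and further Hamiltonization results are given in [8]. The cotangent lift places any flow inside a Hamiltonian flow of twice the dimension, as used for example in [9]. Finally, Fernandes and Frejlich [10] prove an h-principle for Poisson structures of constant rank on open manifolds, with no dynamics prescribed.

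In this paper the dynamics, the ambient space and the rank are all prescribed. We give a topological condition under which the Poisson system exists, and we construct a flow for which this condition is necessary. Together these results yield a characterization of single trajectories and the exact range of validity of the conjecture. To our knowledge, neither was known. The existence proof combines a local model with theorems of Thurston, Haefliger and Gromov, along the lines of [10]. The flow used for necessity combines the plugs of Wilson [11] and Schweitzer [12] with conjugated rotations in the manner of Anosov and Katok [13], placed on nested periodic balls as in [14].

Section II fixes terminology and Section III states the results. Examples follow in Section IV and a summary in Section V. The appendices contain the cited topological results and the proofs.

## II. Preliminaries

All objects are $C^\infty$ unless called continuous, submanifolds are embedded, and $U\subset\mathbb R^n$ is open. We write $u\wedge v=uv^T-vu^T$ and $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$.

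### A. Poisson systems of constant rank

Let $\mathcal S_{n,d}$, $d\geq1$, be the manifold of skew-symmetric $n\times n$ matrices of rank $2d$. A matrix $B\in\mathcal S_{n,d}$ is equivalent to a $2d$-dimensional subspace $E$ with a nondegenerate 2-form $\omega$, through

$$E=\operatorname{im}B,\qquad \omega(B\xi,v)=\xi^Tv\quad(v\in E).$$

A map $B:U\to\mathcal S_{n,d}$ defines a Poisson bracket if and only if $E$ is tangent to a foliation and $\omega$ is closed on each leaf; see [10]. The field $X=B\nabla H$ is characterized by

$$X\in E,\qquad\omega(X,\cdot)=dH|_E.\tag{1}$$

Its flow preserves $E$, $\omega$ and $H$. A subspace of $E_y$ on which $\omega$ vanishes is called isotropic, and has dimension at most $d$.

### B. Realization

**Definition 1.** A vector field $f$ is *realized on $K\subset U$ with rank $2d$* if there are a Poisson structure $B:U\to\mathcal S_{n,d}$ and a function $H:U\to\mathbb R$ such that $B\nabla H=f$ on $K$.

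In these terms, the conjecture of [5] says that if $U$ is contractible and $S\subset U$ is a smooth trivial $(2d-1)$-knot, then every tangent field is realized on $S$ with rank $2d$. We call $S$ trivial if a diffeomorphism of $\mathbb R^n$ carries it to a round sphere.

The rank is understood to be constant, as in the Darboux–Lie theorem on which PNNs rest. If it may drop, the problem is much easier. On a tubular neighbourhood $S\times\mathbb R^{n-2d+1}$ with first normal coordinate $s$, Hojman's construction gives $B=\chi f\wedge\partial_s$ and $H=\chi s$, where $\chi$ is a cutoff function.

## III. Realization theory for trajectories and invariant manifolds

### A. A general criterion

The first theorem replaces the Jacobi identity and the equation $B\nabla H=f$ by a condition on a merely continuous matrix field.

**Theorem 1.** *Let $K$ be a compact subset of a submanifold $S\subset U$, and let the vector field $f$ be nonzero and tangent to $S$ at the points of $K$. Suppose that a continuous map $\beta:U\to\mathcal S_{n,d}$ satisfies*

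$$\operatorname{im}\beta(y)\cap T_yS=\mathbb Rf(y),\qquad y\in K.\tag{2}$$

*Then $f$ is realized on $K$ with rank $2d$ in each of the following cases:*

- *(i) $d=1$ and $n\ge4$;*
- *(ii) $d=1$, $n=3$ and $\mathbb R^3\setminus K$ is connected;*
- *(iii) $d\ge2$ and $U$ is contractible.*

*Proof.* See Appendix C-A. ∎

### B. Single trajectories

For one trajectory the criterion becomes necessary and sufficient. Below, $\dim K$ is the covering dimension.

**Theorem 2.** *Let $n\ge3$, and let $y(t)$ solve $\dot y=f(y)$ in $U$. Suppose that the closure $K$ of its orbit is a compact subset of $U$ containing no equilibrium. If $n=3$, suppose also that $\mathbb R^3\setminus K$ is connected. The following are equivalent:*

- *(a) $y(t)$ solves a Poisson system of constant rank 2 on $U$;*
- *(b) $K$ lies in a hypersurface $\Sigma\subset U$, not necessarily closed, with a unit normal field $\nu$ such that $f\wedge\nu:K\to\mathcal S_{n,1}$ extends continuously to $U$.*

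*The extension in (b) exists automatically if $\dim K\le\max(1,n-3)$.*

*Proof.* See Appendix C-B. ∎

The next statement contains [5, Theorem 4].

**Corollary 1.** *Any finitely many nonconstant periodic solutions of an autonomous system in any open set $U\subset\mathbb R^n$, however knotted or linked, solve one Poisson system of constant rank 2 on $U$.*

*Proof.* Let $K=S$ be the union of the orbits. For $n\ge3$, choose a unit normal field $\nu$ along $S$. As in the last paragraph of Appendix C-B, $f\wedge\nu$ extends to $U$, so Theorem 1 applies. For $n=2$, take $B=J^{-1}$ and a function $H$ that vanishes on $S$ and has gradient $Jf$ there. This is possible because $Jf$ is normal to $S$. ∎

### C. Invariant manifolds

All trajectories on an invariant manifold can be realized at once, and the rank need not grow with the dimension of the manifold.

**Corollary 2.** *Let $f$ be a nowhere vanishing tangent field on a closed $m$-manifold $S\subset U$. If $S$ has $2d-1$ pointwise independent normal fields and*

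$$n\ge m+2d+1,\tag{3}$$

*then $f$ is realized on $S$ with rank $2d$. In particular, rank 2 suffices for every such $S$ and $f$ when $n\ge2m+1$.*

*Proof.* It suffices to treat $U=\mathbb R^n$. The field $f$ and the normal fields form an $n\times2d$ matrix $a$ of full rank. By (3) and fact (T4) of Appendix A, $a$ extends with full rank to $\mathbb R^n$. Apply Theorem 1 to $\beta=aJ^{-1}a^T$.

If $n\ge2m+1$, the normal bundle has rank greater than $m$ and hence a nowhere vanishing section. Then (3) holds with $d=1$ for $m\ge2$, and $m=1$ is Corollary 1. ∎

Condition (2) could appear to be an artifact of the proof, since a symplectic leaf may meet $S$ in more than the flow direction. For a suitable flow this never happens.

**Theorem 3.** *For every odd $m\ge5$ there is a nowhere vanishing field $f_*$ on $S^m$ with the following property. Embed $S^m$ as $S\subset U\subset\mathbb R^n$, and let $(B,H)$ realize $f_*$ on $S$ with rank $2d$, where $d\le m-2$. Then*

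$$\operatorname{im}B(y)\cap T_yS=\mathbb Rf_*(y)\quad\text{for all }y\in S,$$

*and so $n\ge m+2d-1$. If $U$ is contractible and $m\ne7$, then $n\ge m+2d+1$.*

*Proof.* See Appendix C-C. ∎

Thus the bound (3) cannot be lowered in general, even for round spheres.

### D. Resolution of the conjecture

**Theorem 4.** *Let $U\subset\mathbb R^n$ be contractible, and let $S\subset U$ be a submanifold diffeomorphic to $S^{2d-1}$, knotted or not.*

*(a) Every tangent field is realized on $S$ with rank $2d$ if and only if $d=1$.*

*(b) Every nowhere vanishing tangent field is realized on $S$ with rank $2d$ if and only if*

$$n\ge\begin{cases}4d-2,&d\in\{1,2,4\},\\ 4d,&\text{otherwise}.\end{cases}$$

*Proof.* See Appendix C-D. ∎

### E. Latent dimension of Poisson neural networks

The structures above have canonical coordinates locally, whereas the primary architecture of [5] uses one global transformation. Call a realization *global, with latent dimension $2\ell$*, if a diffeomorphism $\theta$ of $U$ onto an open subset of $\mathbb R^n$ carries $B$ to $\operatorname{diag}(J^{-1},0)$, with $J$ of size $2\ell$.

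**Theorem 5.** *Let $d\ge2$ and let $S\subset U$ be a trivial $(2d-1)$-knot. If $4d\le2\ell\le n$, every tangent field on $S$ has a global realization with latent dimension $2\ell$. Some nowhere vanishing tangent field has none with $2\ell<4d$, whatever $n$ is.*

*Proof.* See Appendix C-E. ∎

## IV. Examples

### A. A chaotic flow

Embed the unit tangent bundle $S$ of a closed hyperbolic surface in $\mathbb R^n$, $n\ge7$, in any way. By Corollary 2, its entire geodesic flow is the restriction of a Poisson system of constant rank 2. No such realization is global. Indeed, the flow has a dense orbit, so $\theta$ would map the 3-manifold $S$ into a plane.

### B. A trajectory approaching a limit cycle

On an open solid torus $\mathbb C\times(\mathbb R/2\pi\mathbb Z)\subset\mathbb R^3$, consider

$$\dot\zeta=(-1+i/4)\zeta,\qquad\dot\vartheta=1.$$

The return map to $\vartheta=0$ is $\zeta\mapsto ie^{-2\pi}\zeta$. The returns of the forward trajectory of $(1,0)$ approach $\zeta=0$ along both the real and the imaginary axis. Any function constant on this trajectory therefore has zero gradient at $(0,0)$, where $f\ne0$. So the trajectory solves no Poisson system on the solid torus, of any rank. Regarded in $\mathbb R^4$, its closure is one-dimensional and lies in a hyperplane, and Theorem 2 realizes it with rank 2.

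### C. A projectivized linear flow

On $S^{2k-1}\subset\mathbb C^k$, let $f_0$ generate the flow

$$\phi_t(\zeta)=\frac{e^{t\Lambda}\zeta}{|e^{t\Lambda}\zeta|},\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\quad\lambda_j=j+ij^2.\tag{4}$$

Since $\Lambda$ has no real eigenvalue, $f_0$ has no zero. If $j$ is the largest index with $\zeta_j\ne0$, the forward limit set of $\zeta$ is the whole unit circle $\gamma_j$ of the $j$th coordinate axis. This field gives the lower bound in Theorem 5 and the lower bound for $d=2$ in Theorem 4(b). It is also the starting point for $f_*$.

## V. Summary

For $n\geq4$, a trajectory with compact closure free of equilibria solves a Poisson system of rank 2 exactly when its closure lies on a two-sided hypersurface and a homotopy condition holds. For invariant spheres, the conjecture of [5] requires two corrections when $d\ge2$: equilibria must be excluded, and the ambient dimension must reach the threshold of Theorem 4.

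Theorem 2 does not cover trajectories that accumulate at equilibria, or those whose closure separates $\mathbb R^3$. Our results concern exact representation and say nothing about training. The gap between Corollary 2 and Theorem 5 suggests that architectures with several canonical charts could use much smaller latent dimensions.

## Appendix A. Results from topology

We use the following known results.

**(T1)** (Thurston [15]; see [16, Theorem 1.1].) On a manifold of dimension at least 4, a 2-plane field that is integrable near a closed set $K$ is homotopic to an integrable one, by a homotopy that is constant near $K$.

**(T2)** (Haefliger [17], Mather and Thurston [18].) Let $N\subset U$ be a compact $n$-dimensional submanifold with boundary, and let $K\subset\operatorname{int}N$ be compact. Let $E$ be a plane field of codimension $q$ on $U$ that is integrable near $N$. Suppose that $H^j(U,N;A)=0$ for all $j\ge q+3$ and all local coefficient systems $A$. Then there are a manifold $G$ with a codimension $q$ foliation $\mathcal G$, a map $g_0:U\to G$, and a surjective bundle map

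$$\pi:TU\to g_0^*(TG/T\mathcal G)$$

with kernel $E$, such that $\pi$ is induced by $dg_0$ near $K$.

This is the usual consequence of the $(q+1)$-connectivity of the homotopy fibre of $B\Gamma_q\to BGL_q$; see also [19, Theorem 4.3]. By obstruction theory, the foliation on $N$ extends to a Haefliger structure on $U$ with normal bundle $TU/E$, and $(G,\mathcal G)$ is its graph. For $q=0$, take $G$ to be a point.

**(T3)** (Gromov; see [20, Section 7.2].) Let $\mathcal R$ be an open, $\operatorname{Diff}(U)$-invariant differential relation over $U$. Let $K\subset U$ be compact, and suppose that no component of $U\setminus K$ has compact closure in $U$. If a formal solution of $\mathcal R$ is holonomic near $K$, then some genuine solution on $U$ agrees with it near $K$.

**(T4)** A continuous map from a compact set $K\subset U$ to a manifold extends to $U$ if it is homotopic to a map that extends (Borsuk's theorem). If $\dim K\le k$ and the target is $k$-connected, every such map is null-homotopic and hence extends. The manifold of $r$-frames in $\mathbb R^n$ is $(n-r-1)$-connected.

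**(T5)** The sphere $S^m$, $m\geq1$, is parallelizable only for $m=1,3,7$ (Bott–Milnor and Kervaire [21]). A stably trivial vector bundle of rank greater than $m$ over $S^m$ is trivial. We have $\pi_2(SO(r))=0$ for all $r$ and $\pi_6(SO(r))=0$ for $r\ge6$. For $n>m$, the map $\pi_m(SO(m+1))\to\pi_m(SO(n))$ is onto.

**(T6)** (Gromov [22].) The standard symplectic space $\mathbb R^{2m}$ contains no closed simply connected Lagrangian submanifold.

## Appendix B. Construction of the field $f_*$

Fix an odd $m\ge5$ and use coordinates $(u,z)\in\mathbb R^{m-2}\times\mathbb R$. A diffeomorphism is *horizontal* if it preserves the coordinate $z$. Let $\mathcal A$ be the connected group of matrices

$$\begin{pmatrix}L&b\\0&1\end{pmatrix},\qquad\det L>0,\quad b\in\mathbb R^{m-2}.$$

**Definition 2.** Let $\phi_t$ be the flow of a nowhere vanishing field $f$ on an $m$-manifold. A point $x$ is *special* if its tangent space has a splitting $\mathbb Rf(x)\oplus(\mathbb R^{m-2}\times\mathbb R)$ such that for every $A\in\mathcal A$ there are times $t_j\in\mathbb R$ with

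$$\phi_{t_j}(x)\to x,\qquad D\phi_{t_j}(x)\to1\oplus A.$$

We shall construct a flow on $S^m$ in which every orbit closure contains a special point.

### A. A return map

**Lemma 1.** *Let $D\subset\mathbb R^{m-1}$ be an open ball centred at $0$, and let $A\in\mathcal A$. There are horizontal diffeomorphisms $\psi_r$, $r\ge1$, supported in a fixed compact subset of $D$ and converging to the identity in $C^\infty$, such that $0$ has least period $2r$, $\psi_r^{2r}$ is the identity near $0$, and $D(\psi_r^r)(0)=A$.*

*Proof.* Put $c=(\varepsilon,0,\dots,0)$, where $4\varepsilon$ is less than the radius of $D$. Choose $\chi$ equal to 1 on $[0,2\varepsilon]$ and to 0 on $[3\varepsilon,\infty)$. Let $R_t$ be the flow that rotates $x$ about $c$, in the first two coordinates, through the angle $2\pi t\chi(|x-c|)$. Then $R_{1/2}(0)=2c$, and $R_1$ is the identity near $0$.

Choose a horizontal diffeomorphism $\varphi$, supported within distance $\varepsilon$ of $2c$, with

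$$\varphi(2c)=2c,\qquad D\varphi(2c)=A\,DR_{1/2}(0)^{-1}\in\mathcal A.$$

To obtain it, write this matrix as a product of exponentials in $\mathcal A$. Cut off the corresponding linear vector fields centred at $2c$, and compose their time-one maps. Then $\psi_r=\varphi\circ R_{1/(2r)}\circ\varphi^{-1}$ has all the stated properties. ∎

**Lemma 2.** *There are a compactly supported horizontal diffeomorphism $F$ with $\|DF-I\|\le1/2$, and a compact set $C\subset\{z=0\}$ with $0\in C=F(C)$, such that:*

- *(a) the closure of every forward orbit in $C$ contains $0$;*
- *(b) for every $A\in\mathcal A$, some sequence of iterates $F^{n_j}$ satisfies $F^{n_j}(0)\to0$ and $DF^{n_j}(0)\to A$.*

*Proof.* Take a sequence $A_1,A_2,\dots$ in $\mathcal A$ that accumulates at every element of $\mathcal A$. We construct horizontal diffeomorphisms $F_j$, integers $p_j\geq1$, and nested balls $D_j$ centred at $0$ of radius at most $2^{-j}$. They will satisfy

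$$F_j^{p_j}=\mathrm{id}\text{ on }\overline D_j,\qquad\text{the sets }F_j^i(\overline D_j),\ 0\le i<p_j,\text{ are disjoint}.\tag{5}$$

Start with $F_0=\mathrm{id}$, $p_0=1$ and the unit ball. Given stage $j$, apply Lemma 1 to $D_j$ and $A_{j+1}$, and set

$$F_{j+1}=F_j\circ\psi_r,\qquad n_{j+1}=rp_j,\qquad p_{j+1}=2rp_j.$$

By (5), $F_{j+1}^{p_j}=\psi_r$ on $\overline D_j$. Hence

$$F_{j+1}^{n_{j+1}}(0)\in D_j,\qquad DF_{j+1}^{n_{j+1}}(0)=A_{j+1}.\tag{6}$$

Take $r$ so large that

$$\|F_{j+1}-F_j\|_{C^{j+1}}\le2^{-j-2},\qquad\|F_{j+1}^{n_i}-F_j^{n_i}\|_{C^1}\le2^{-j-2}\quad(1\le i\le j).$$

The point $0$ has least period $p_{j+1}$ under $F_{j+1}$, and $F_{j+1}^{p_{j+1}}$ is the identity near $0$. So (5) holds at stage $j+1$ for a small enough ball $D_{j+1}$.

The $F_j$ converge in $C^\infty$ to a horizontal map $F$ that is the identity outside $D_0$. Since $\|DF-I\|\le1/2$, it is a diffeomorphism. Moreover $\|F^{n_i}-F_i^{n_i}\|_{C^1}\le2^{-i-1}$, so (b) follows from (6) along a subsequence.

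For $k>j$, the map $F_k$ is $F_j$ precomposed with a diffeomorphism supported in $D_j$. It therefore permutes the closed sets in (5) cyclically, and the limit $F$ maps each of them into the next. Let $C$ be the closure of the forward $F$-orbit of $0$. For every $j$, it lies in the union of these sets. Thus every forward orbit in $C$ meets every $\overline D_j$, which gives (a). Finally, $F(C)=C$ because $0$ is a limit of its positive iterates. ∎

### B. Insertion into a sphere

**Lemma 3.** *There is a nowhere vanishing field $f_*$ on $S^m$ such that the closure of every forward orbit contains a special point.*

*Proof.* *Suspension.* Choose $\rho:[0,1]\to[0,1]$ equal to 0 near 0 and to 1 near 1. The maps $F^{(s)}=\mathrm{id}+\rho(s)(F-\mathrm{id})$ are horizontal diffeomorphisms. The curves $s\mapsto(s,F^{(s)}(u,z))$ are integral curves of a nowhere vanishing field $Y$ on $(\mathbb R/\mathbb Z)\times\mathbb R^{m-2}\times\mathbb R$. This field has no $z$-component, and its time-one map on $\{s=0\}$ is $F$.

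The orbits through $C$ form a compact set $M\times\{0\}$. By Lemma 2, the origin is special and lies in the closure of every forward orbit in $M\times\{0\}$.

*The plug.* Embed $(\mathbb R/\mathbb Z)\times\mathbb R^{m-2}$ as an open subset of the unit ball $D\subset\mathbb R^{m-1}$. Put $P=\overline D\times[-2,2]$, with coordinates $(w,z)$. Translate $Y$ by 1 in $z$. Cut it off so that it is unchanged near $M\times\{1\}$ and has compact support in $D\times(0,2)$. Extend it to $P$ by $Y(w,-z)=-Y(w,z)$.

Choose $h\ge0$ on $P$, even in $z$, equal to 1 near $\partial P$, and vanishing exactly on $M\times\{\pm1\}$. Then

$$Z=Y+h\,\partial_z$$

has no zero and equals $\partial_z$ near $\partial P$. The reflection $z\mapsto-z$ carries $Z$ to $-Z$. We need three properties.

1. *An orbit that enters at $(w,-2)$ and leaves $P$ does so at $(w,2)$.* It can only leave through the top. So it crosses $z=0$, and it is therefore symmetric under the reflection.

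2. *A forward orbit that stays in $P$ has a special point in its closure.* Since $\dot z=h\ge0$, the function $z$ is constant on its limit set, which thus lies in $\{h=0\}=M\times\{\pm1\}$. On this set $dh=0$, because $h\ge0$. So $Z$ and $Y$ have the same orbits and the same linearized flow there. The claim follows from the suspension step on $M\times\{1\}$, and by reflection on $M\times\{-1\}$. For the latter, note that limit sets are invariant in both time directions and that Definition 2 allows negative times.

3. *Some orbit entering at a point $(w_0,-2)$ never leaves.* Otherwise the exit time would be continuous on $\overline D\times\{-2\}$, and the union of the entering orbits would be compact. By transversality to the bottom, this union is also open in $P$. It would then be all of $P$, although it misses the invariant set $M\times\{1\}$.

*Insertion.* Take $f_0$ from (4), with $2k-1=m$. Choose disjoint flow boxes $P_1,\dots,P_k$, each identified with $P$ so that $f_0$ is a positive constant multiple of $\partial_z$. Arrange that $P_j$ meets $\gamma_j$ exactly in $\{w_0\}\times[-2,2]$ and misses the other circles. Define $f_*$ by replacing $\partial_z$ with $Z$ in every box.

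If a forward orbit of $f_*$ eventually stays in a box, property 2 applies. Otherwise, by property 1, its part outside the boxes eventually coincides with that of a forward orbit of $f_0$. Its closure then contains a point of some $\gamma_j$ outside the boxes, and with it the forward $f_*$-orbit of that point. This orbit is trapped in $P_j$ by property 3, so property 2 applies again. ∎

## Appendix C. Proofs for theorems

### A. Proof of Theorem 1

Put $m=\dim S$ and $q=n-2d$. By (2), $m+2d-1\le n$, that is, $m\le q+1$. We may replace $S$ by any neighbourhood of $K$ in $S$.

*Step 1: linear data.* Let $X$ be the orthogonal projection of $f|_S$ to $TS$. It equals $f$ on $K$, and we may assume that it has no zero.

On $K$, the continuous bundle $\operatorname{im}\beta\cap f^\perp$ has rank $2d-1$ and meets $TS$ only in zero. Extend this bundle and the 2-form of $\beta$ to a neighbourhood of $K$, and approximate them by smooth objects. After shrinking $S$, we obtain a smooth subbundle $W\subset S\times\mathbb R^n$ with $W\cap TS=0$, and a smooth nondegenerate 2-form $\sigma$ on $\mathbb RX\oplus W$. The matrix field corresponding to $(\mathbb RX\oplus W,\sigma)$ can be made as close to $\beta$ on $K$ as we wish.

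Choose $W'$ with $TS\oplus W\oplus W'=S\times\mathbb R^n$. Extend $\sigma$ to this whole bundle by declaring $(TS\cap X^\perp)\oplus W'$ to be its kernel. Then $\sigma$ vanishes on $TS\times TS$.

*Step 2: a realization near $K$.* The map $(y,w,w')\mapsto y+w+w'$ identifies a neighbourhood of the zero section of $W\oplus W'$ with a neighbourhood of $S$. Use a linear connection to lift $X$ to a field $X'$ on the total space of $W'$. This lift has no zero and equals $X$ on the zero section. Pull back its orbit foliation by the projection $W\oplus W'\to W'$. The result is a $2d$-dimensional foliation $\mathcal F_0$ with $T\mathcal F_0|_S=\mathbb RX\oplus W$.

There is a 1-form $\alpha_0$ near $S$ with $d\alpha_0=\sigma$ at the points of $S$. Indeed, take local coordinates $(x,z)$ with $S=\{z=0\}$. Since $\sigma$ vanishes on $TS\times TS$, we can write $\sigma=\sum_i dz_i\wedge\eta_i$ along $S$, and then $\sum_i z_i\eta_i$ is a local solution. These local solutions vanish at the points of $S$, so a partition of unity patches them without changing their differentials there.

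Near $K$ the form $d\alpha_0$ is nondegenerate on $T\mathcal F_0$. Hence $(T\mathcal F_0,d\alpha_0)$ defines a Poisson structure $B_0$ of rank $2d$. Set

$$H(y+w+w')=\sigma_y(X(y),w)$$

near $K$, and extend $H$ to $U$ by a cutoff. At the points of $K$ we have $dH=\sigma(X,\cdot)$, so (1) gives $B_0\nabla H=f$ on $K$.

Since $B_0$ is close to $\beta$ near $K$, we can interpolate between them inside a tubular neighbourhood of $\mathcal S_{n,d}$, smooth the result, and retract to $\mathcal S_{n,d}$. We may thus assume that $\beta$ is smooth and equals $B_0$ near $K$. Write $E=\operatorname{im}\beta$. It remains to find a Poisson structure $U\to\mathcal S_{n,d}$ that equals $B_0$ near $K$.

*Step 3: extension in case (i).* The plane field $E$ is oriented by $\beta$. By (T1) it is homotopic, relative to a neighbourhood of $K$, to the tangent field of a foliation. The homotopy carries the orientation along. Choose a positive leafwise area form that equals $d\alpha_0$ near $K$. It is closed on the leaves because they are surfaces. This gives the required Poisson structure.

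*Step 4: extension in cases (ii) and (iii).* Let $N$ be a thin closed disc bundle, with corners rounded, over a compact $m$-manifold with boundary that is a neighbourhood of $K$ in $S$. Take it so small that $\beta=B_0$ near $N$.

The groups $H^j(U,N;A)$ vanish for $j\ge q+3$. In case (ii) this holds because $q+3>n$. In case (iii), $U$ is contractible, so $A$ is constant and $H^j(U,N;A)\cong H^{j-1}(N;A)$. The latter group is zero because $j-1\ge q+2>m$. Let $G,\mathcal G,g_0,\pi$ be given by (T2).

Consider pairs $(g,\alpha)$, where $g:U\to G$ and $\alpha$ is a 1-form on $U$, subject to the relation

$$g\text{ is transverse to }\mathcal G,\qquad d\alpha\text{ is nondegenerate on }(dg)^{-1}(T\mathcal G).\tag{7}$$

This first-order relation is open and $\operatorname{Diff}(U)$-invariant. To obtain a formal solution, lift $\pi$ to a bundle map $TU\to g_0^*TG$ that equals $dg_0$ near $K$. Extend the 2-form of $\beta$ from $E$ to a 2-form on $U$ that equals $d\alpha_0$ near $K$. Lift this form to a section of 1-jets of 1-forms that equals the jet of $\alpha_0$ near $K$. Each of these choices is a section of an affine bundle, so each is possible. The resulting formal solution is holonomic near $K$.

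The set $\mathbb R^n\setminus K$ is connected. This is assumed in case (ii), and in case (iii) it holds because $S$ has codimension at least $2d-1\ge3$. A component of $U\setminus K$ with compact closure in $U$ would be a bounded component of $\mathbb R^n\setminus K$, so none exists.

By (T3), relation (7) has a solution $(g,\alpha)$ equal to $(g_0,\alpha_0)$ near $K$. The foliation $g^*\mathcal G$ with the leafwise form $d\alpha$ is the required Poisson structure. ∎

### B. Proof of Theorem 2

Assume (b). The field $f$ is tangent to $\Sigma$ along the orbit, and hence on $K$ by continuity. The extension of $f\wedge\nu$ satisfies (2) with $S=\Sigma$. Theorem 1 gives (a).

Assume (a). By continuity, $B\nabla H=f$ on $K$, and $H$ has a constant value $c$ there. Since $f\neq0$ on $K$, the set $K$ lies in the hypersurface

$$\Sigma=\{H=c,\ \nabla H\ne0\},$$

which has the unit normal $\nu=\nabla H/|\nabla H|$. As $B$ has rank 2 and $f\in\operatorname{im}B$, on $K$ we have $B=f\wedge w$ with $w=-Bf/|f|^2\perp f$. The equations $B\nabla H=f$ and $f^T\nabla H=0$ give $w^T\nabla H=1$.

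For $0\le s\le1$, the vector $w_s=(1-s)w+s\nu$ is orthogonal to $f$, and it is nonzero because $w_s^T\nabla H>0$. So $f\wedge w_s$ is a homotopy in $\mathcal S_{n,1}$ from $B|_K$ to $f\wedge\nu$. By (T4), $f\wedge\nu$ extends to $U$.

For the last assertion, suppose first that $\dim K\le n-3$. Then the 2-frame $(f,\nu)$ extends to $U$ by (T4). In the remaining case, $n=3$ and $\dim K\le1$. Here $\mathcal S_{3,1}\cong\mathbb R^3\setminus\{0\}$ is simply connected, so (T4) applies directly to $f\wedge\nu$. ∎

### C. Proof of Theorem 3

Take $f_*$ from Lemma 3, with flow $\phi_t$. Let $(E,\omega)$ correspond to $B$, and put $V_y=E_y\cap T_yS\supset\mathbb Rf_*(y)$. Since $\phi_t$ is the restriction of the flow of $B\nabla H$, the derivative $D\phi_t$ maps $V_y$ onto $V_{\phi_t(y)}$ and preserves $\omega$.

The set $\{y:\dim V_y\ge2\}$ is closed and invariant. Suppose that it is nonempty. By Lemma 3 it contains a special point $x$. Passing to the limit in Definition 2, we see that every map $1\oplus A$, $A\in\mathcal A$, preserves $V_x$ and $\omega|_{V_x}$.

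Write $V_x=\mathbb Rf_*(x)\oplus V'$ with $V'\subset\mathbb R^{m-2}\times\mathbb R$. The space $V'$ is nonzero and $\mathcal A$-invariant, so it contains $\mathbb R^{m-2}\times\{0\}$. Taking $A=\operatorname{diag}(2I,1)$, we obtain for $v,v'\in\mathbb R^{m-2}\times\{0\}$

$$\omega(f_*,v)=2\,\omega(f_*,v),\qquad\omega(v,v')=4\,\omega(v,v').$$

Thus $E_x$ has an isotropic subspace of dimension $m-1$, contrary to $d\le m-2$. Hence $V_y=\mathbb Rf_*(y)$ for all $y\in S$.

It follows that $Q=TS/\mathbb Rf_*$ embeds as a subbundle of $(TU/E)|_S$. Therefore $n-2d\ge m-1$.

Now let $U$ be contractible, so that $TU/E$ is trivial. If $n-2d\le m$, then $Q$ embeds in the trivial bundle of rank $m$. Its complement is a line bundle, which is trivial because $S$ is simply connected. Hence $TS\cong Q\oplus\mathbb R$ is trivial, and $m=7$ by (T5). ∎

### D. Proof of Theorem 4

Put $m=2d-1$.

*Part (a).* Let $d=1$ and let $\tau$ be a unit tangent field on $S$. Corollary 1 gives $B\nabla H_0=\tau$ on $S$, and we may assume that $H_0|_S=0$. Any tangent field has the form $\kappa\tau$ for a function $\kappa$ on $U$, and it is realized by $H=\kappa H_0$. This also proves (b) for $d=1$, since $n\geq2$ is automatic.

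Let $d\ge2$, and choose $f$ with a zero $x$ at which $Df=-I$ on $T_xS$. Suppose that $X=B\nabla H$ realizes it. Since $X$ is a section of the bundle $E$ that vanishes at $x$, the image of $DX(x)$ lies in $E_x$. Hence $T_xS\subset E_x$. The linearized flow preserves $\omega_x$ and multiplies $T_xS$ by $e^{-t}$, so $T_xS$ is isotropic. This gives $2d-1\le d$, a contradiction.

*Part (b), sufficiency for $d\geq2$.* Let $f$ be nowhere vanishing and put $Q=TS\cap f^\perp$. The hypothesis gives $n\ge2m$. We claim that the normal bundle of $S$ and the bundle $Q\oplus\mathbb R^{n-2m}$ are both trivial.

If $n\ge4d=2m+2$, the normal bundle is stably trivial of rank greater than $m$, and $Q\oplus\mathbb R^2\cong TS\oplus\mathbb R$ is trivial. In the remaining cases $m$ is 3 or 7, and by (T5) every vector bundle of rank at least $m-1$ over $S^m$ is trivial. This proves the claim.

Choose an orthonormal normal frame $\nu_1,\dots,\nu_{n-m}$ and put

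$$E=\operatorname{span}(f,\nu_1,\dots,\nu_m).$$

This bundle has rank $2d$, and $E\cap TS=\mathbb Rf$. Both $E$ and $E^\perp\cong Q\oplus\mathbb R^{n-2m}$ are trivial. So there is a map $a:S\to SO(n)$ whose first $2d$ columns span $E$.

Since $2d=m+1$, (T5) provides $b:S\to SO(2d)$ such that $a\cdot\operatorname{diag}(b,I)$ is null-homotopic. Its first $2d$ columns still span $E$. Extend it to a continuous map $\tilde a:U\to SO(n)$. Then

$$\beta=\tilde a\operatorname{diag}(J^{-1},0)\,\tilde a^T$$

satisfies (2) with $K=S$, and Theorem 1(iii) realizes $f$.

*Part (b), necessity.* For $d\ge3$ we have $m\ge5$ and $d\le m-2$. By Theorem 3, a realization of $f_*$ forces $n\ge4d-2$, and it forces $n\ge4d$ unless $d=4$.

For $d=2$, take $f_0$ from (4) with $k=2$, and suppose that it is realized with rank 4. The map $\phi_{\pi/2}$ fixes $x=(0,1)$. Its derivative on $T_xS=\mathbb Rf_0(x)\oplus\mathbb C$ is $1\oplus ie^{-\pi/2}$. The invariant subspace $E_x\cap T_xS$ contains $f_0(x)$, so it is either $\mathbb Rf_0(x)$ or $T_xS$. In the second case, invariance of $\omega$ under the iterates of this derivative makes $T_xS$ isotropic, which is impossible since $3>d$. Therefore

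$$n\ge\dim(E_x+T_xS)=4+3-1=6.$$

This completes the proof. ∎

### E. Proof of Theorem 5

Write the canonical coordinates as $(p,q,c)\in\mathbb R^\ell\times\mathbb R^\ell\times\mathbb R^{n-2\ell}$.

If $\ell\ge2d$, choose $\theta$ carrying $S$ to a round sphere in $\{p=0,\ c=0\}$. Extend $\theta_*f$ to a field $\tilde f$ on $\mathbb R^\ell$. The cotangent lift $H=p^T\tilde f(q)$ gives $\dot p=0$, $\dot q=\tilde f(q)$ and $\dot c=0$ on $\theta(S)$, as required.

Conversely, suppose that $f_0$ from (4), with $k=d$, has a global realization. The circle $\gamma_d$ attracts the dense open set $\{\zeta_d\ne0\}$. So the first integrals $c$ and $H$ are constant on $S$, and $\theta$ embeds $S$ in one symplectic space $\mathbb R^{2\ell}\times\{c\}$. The pullback $\eta$ of the symplectic form to $S$ is invariant under the flow. By (1), it satisfies $\eta(f_0,\cdot)=d(H|_S)=0$.

On $\{\zeta_d\ne0\}$, use the coordinates $\arg\zeta_d$ and $w_j=\zeta_j/\zeta_d$ for $j<d$. The flow translates the first coordinate at nonzero speed and multiplies $w_j$ by $e^{(\lambda_j-\lambda_d)t}$. Thus the $w$-directions are complementary to $f_0$ and are contracted to zero. By invariance, $\eta$ vanishes on this set, and by density it vanishes on $S$.

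So $\theta(S)$ is isotropic, and $\ell\ge2d-1$. Equality would make it a closed simply connected Lagrangian submanifold, which (T6) excludes. Hence $2\ell\ge4d$. ∎
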